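\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LF}{\mathrm{leapfrog}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}
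\newcommand{\nopt}{n_{\mathrm{opt}}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Hamiltonian Monte Carlo for optimal Gaussian sampling:\\ large steps and partial refreshments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers, Gribling and Szil\'agyi showed that Hamiltonian Monte Carlo (HMC) with the leapfrog integrator samples a $d$-dimensional Gaussian with condition number $\kappa$ to total variation error $\eps$ with $\tO(\sqrt\kappa d^{1/4}\log(1/\eps))$ gradient queries. We give a leapfrog HMC algorithm that needs only $\lceil\frac14\sqrt\kappa\log(\sqrt d/\eps)\rceil$ queries.

The algorithm is optimal among all randomized adaptive algorithms, down to the constant in its error. As $d\to\infty$, the least worst-case error achievable with $n\le d/\log^2d$ queries is
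\[
(1+o(1))\,\erf\Big(\sqrt d\,\big/\,\big(4\,T_{2n+1}(\tfrac{\kappa+1}{\kappa-1})\big)\Big),
\]
uniformly in $n$ and $\kappa$, and HMC attains it. Here $T_{2n+1}$ is the Chebyshev polynomial. A variant with an accept--reject step returns exact samples after $\sqrt\kappa\log(8d)+2$ expected queries at most.
\end{abstract}

\section{Introduction and main result}

\emph{Hamiltonian Monte Carlo} (HMC) \cite{DKPR87} samples from a density proportional to $e^{-f}$ by giving a particle a random velocity and simulating its motion in the potential $f$. The simulation is usually done with the leapfrog integrator, and its cost is the number of evaluations of $\nabla f$. Gaussian targets are the basic test case. They play the role that quadratic functions play in optimization, where the best possible error after $n$ gradient queries is described by a Chebyshev polynomial and is attained by a method with momentum. In this work we establish the corresponding statement for sampling, and the optimal method turns out to be a form of HMC.

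We work in the black box model. The potential is $f(x)=\frac12x^\top Bx$ for an unknown matrix with $\alpha I\preceq B\preceq\beta I$, the bounds $0<\alpha<\beta$ are given, and $\kappa=\beta/\alpha$. Apers, Gribling and Szil\'agyi \cite{AGS24} proved that Metropolis-adjusted leapfrog HMC with long, random integration times reaches total variation error $\eps$ after $\tO(\sqrt\kappa d^{1/4}\log(1/\eps))$ gradient evaluations. They expected this to be tight for the leapfrog integrator. Our main result is the following.

\begin{theorem*}[informal version of Theorems~\ref{thm:upper} and~\ref{thm:main}]
For every $d$, $\kappa$ and $\eps\le1/4$, leapfrog HMC with step size $2/\sqrt{\alpha+\beta}$ and an explicit schedule of partial velocity refreshments samples the Gaussian to total variation error $\eps$ with
\[
\Big\lceil\tfrac14\sqrt\kappa\,\log(\sqrt d/\eps)\Big\rceil
\]
gradient evaluations. If it is given $n\le d/\log^2d$ evaluations, its worst-case error is
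\[
(1+o(1))\,\erf\left(\frac{\sqrt d}{4\,T_{2n+1}\big(\frac{\kappa+1}{\kappa-1}\big)}\right)
\]
as $d\to\infty$, uniformly in $n$ and $\kappa$. No algorithm with $n$ queries improves on this error by more than a factor $1+o(1)$.
\end{theorem*}

The factor $1+o(1)$ multiplies the error itself, even when that error is far smaller than any power of $1/d$. For fixed $\kappa$, it follows that in this range HMC needs at most \emph{one query more} than the best algorithm. We also obtain the leading constant of the query complexity for all $\kappa\ge2$ and $\eps\le1/4$ for which the upper bound is below $d/10$ (Corollary~\ref{cor:queries}).

The factor $d^{1/4}$ in \cite{AGS24} comes from shrinking the step size until the bias of the integrator is harmless. We keep the integrator but use it differently. We refresh the velocity only partially, and we read off the sample half a step after the last refreshment, where the stationary position has no bias. Our theorem therefore does not speed up the particular chain of \cite{AGS24}; it shows that leapfrog integration is not what limits that chain.

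If one counts expected queries, the dependence on $\eps$ can be removed as well. Averaging one leapfrog trajectory and applying an energy test gives \emph{exact} samples at expected cost at most $\sqrt\kappa\log(8d)+2$ (Theorem~\ref{thm:exact}). For $2\le\kappa\le d^{o(1)}$ we determine the cost of exact sampling up to a factor $2+o(1)$.

\subsection{Background and prior work}

Recent work on accelerated samplers has mostly enlarged the class of targets. For example, Chen, Chewi, Lu and Zhang \cite{CCLZ26} obtain $\tO(\sqrt\kappa d^{1/4})$ queries for all smooth strongly logconcave targets from a warm start. Partial refreshment alone does not remove the polynomial dependence on $d$: Bou-Rabee \cite[Prop.~2.4]{Bou26} shows that the Metropolis-adjusted OBABO scheme needs $\Omega(\sqrt\kappa d^{1/6})$ steps on a Gaussian.

For Gaussians, the best bounds come from polynomial approximation. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN24} approximate $B^{-1/2}$ and use $O(\min\{d,\sqrt\kappa\log(d/\eps)\})$ queries. They prove a lower bound $\Omega(\sqrt\kappa\log d)$ when $\kappa$ is at most a small power of $d$. We take from them the idea of using randomly rotated matrices with hidden eigenvalue multiplicities. Zhou and Suzuki \cite{ZS26} construct two exactly indistinguishable ensembles and prove the lower bound $\frac1{256}\min\{d,\sqrt\kappa\log(1+d/(\sqrt\kappa\eps))\}$ for $\kappa\ge4$ and $\eps\le1/16$. A constant factor in the number of queries is a constant factor in the \emph{exponent} of the error, so these bounds do not determine the order of the optimal error.

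The closest work is that of Dogariu \cite{Dog26} on parallel sampling. Write $\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. At constant accuracy and for $\kappa=d^{o(1)}$, he shows that $\log(d)/(4\theta)$ is the critical number of \emph{rounds}, and he identifies the relative approximation of $1/\lambda$ by polynomials of degree $2n$ as the underlying problem. His sampler writes the optimal polynomial as a sum of two squares and makes two queries per round. We realize this covariance with one query per round. Evaluating his two polynomials jointly by Horner's rule would also save that factor. What is new in our upper bound is that HMC with a fixed step size produces the optimal covariance exactly. What is new in our lower bound is that it matches the error of this sampler to within $1+o(1)$, at high accuracy and for large $\kappa$ as well.

Several ingredients are classical. Partial refreshment is due to Horowitz \cite{Hor91}. Our ordering of the substeps is the BAOAB scheme of Leimkuhler and Matthews, whose stationary position is known to be unbiased for Gaussians \cite{LM13,GF13}. Fox and Parker \cite{FP17} showed, for Gibbs samplers based on matrix splittings, that the covariance error is governed by the square of the polynomial that governs the mean, and they applied Chebyshev acceleration. Wang and Wibisono \cite{WW23} used Chebyshev integration times for idealized HMC. Accept--reject corrections of inexact Gaussian samplers appear in \cite{dF99,GMI15}. In the lower bound we use the fact that $n$ matrix-vector queries see only Fourier modes of rank at most $2n$, which also underlies the quantum lower bounds of Childs \cite{Chi26}. We also use the solution of Stein's equation \cite{CGS11}.

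\subsection{Organization and proof overview}

Section~\ref{sec:prelim} fixes the model and the notation. In Section~\ref{sec:hmc} we compute the output distribution of the algorithm in closed form. The refreshment parameters are the momentum parameters of a Chebyshev iteration, applied in reverse order.

Section~\ref{sec:lower} contains the lower bound. For a linear algorithm, the output covariance is a polynomial in $B$ of degree $2n$, so its values at $2n+2$ eigenvalues satisfy a linear relation. We show that a version of this relation holds exactly for \emph{every} algorithm. It compares the distributions of the energy of the output in the different eigenspaces, when two dimensions are removed from one eigenspace or another. Summed against a smooth distribution on the multiplicities, the relation becomes Stein's identity for the normal distribution. It forces a certain statistic of the output to be centered, whereas under the target this statistic is shifted. The size of the shift gives the error function in the theorem.

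In Section~\ref{sec:exact} we add an accept--reject step to obtain exact samples, and we use the same relation to bound the cost of exactness from below.

\section{Problem definition and preliminaries}\label{sec:prelim}

\subsection{Gaussian sampling}

The target is $\pi_B=\cN(0,B^{-1})$, where $B$ is symmetric and $\alpha I\preceq B\preceq\beta I$. As in \cite{AGS24}, we place the mean at the origin.\footnote{For an unknown mean $\mu$ and a starting point $x_0$, conjugate gradients find $\hat\mu$ with $\|B^{1/2}(\hat\mu-\mu)\|\le\eps$ in $O(\sqrt\kappa\log(2+\|B^{1/2}(x_0-\mu)\|/\eps))$ queries. One can then run the samplers with the oracle $\nabla f(\hat\mu+x)-\nabla f(\hat\mu)=Bx$ and add $\hat\mu$ to the output. This adds at most $\eps/2$ to the error. Our statements on optimality and exactness concern the centered problem.} A query at $z$ returns $\nabla f(z)=Bz$, which also determines $f(z)$. An \emph{$n$-query algorithm} chooses each of its $n$ queries, and then its output, as a measurable function of a random seed and the previous answers. Its \emph{error} is the supremum over $B$ of the total variation distance between its output distribution and $\pi_B$. We write
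\[
\cE(n,d,\kappa)
\]
for the infimum of the error over all $n$-query algorithms. By scaling, it depends on $\alpha$ and $\beta$ only through $\kappa$, and it is nondecreasing in $\kappa$.

Logarithms are natural and the constants in $O(\cdot)$ are absolute unless stated otherwise. A statement with $o(1)$ refers to an arbitrary sequence of parameters along which $d\to\infty$. Such a statement is thus uniform in the other parameters, and in proving it we may pass to subsequences. We write $\Phi$ for the standard normal distribution function and set
\[
\Psi(m)=\|\cN(m,1)-\cN(0,1)\|_\TV=2\Phi(m/2)-1=\erf(m/\sqrt8),\qquad m\ge0.
\]
This function is concave, and $\Psi(m)\sim m/\sqrt{2\pi}$ as $m\to0$.

\subsection{Chebyshev polynomials}

The Chebyshev polynomials satisfy $T_k(\cos\phi)=\cos k\phi$ and $T_k(\cosh\theta)=\cosh k\theta$. Throughout the paper,
\begin{equation}\label{eq:notation}
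\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa},\qquad
t(\lambda)=\frac{\beta+\alpha-2\lambda}{\beta-\alpha},\qquad
k=2n+1,\qquad \Delta=\frac1{\cosh k\theta}.
\end{equation}
The map $t$ sends $[\alpha,\beta]$ onto $[-1,1]$, and $t(0)=\frac{\kappa+1}{\kappa-1}=\cosh\theta$. Also $e^{-k\theta}\le\Delta\le2e^{-k\theta}$. Define the nodes $\alpha=\lambda_0<\dots<\lambda_k=\beta$ by $t(\lambda_l)=\cos(l\pi/k)$.

\begin{lemma}\label{lem:weights}
There are real numbers $c_0,\dots,c_k$ with $\sum_l|c_l|=1$ such that
\begin{equation}\label{eq:quadrature}
\sum_lc_l\,p(\lambda_l)=\Delta\,p(0)\qquad\text{for every polynomial $p$ of degree at most $k$.}
\end{equation}
In particular $\sum_lc_l=\Delta$. For every integer $h\ge1$ we have $\sum_{l>h}|c_l|\le k\sinh(\theta)/(2h)$.
\end{lemma}
\begin{proof}
Let $\ell_l$ be the Lagrange basis for the nodes and put $c_l=\Delta\ell_l(0)$. This gives \eqref{eq:quadrature}. The sign of $\ell_l(0)=\prod_{j\ne l}\lambda_j/(\lambda_j-\lambda_l)$ is $(-1)^l=T_k(t(\lambda_l))$, so \eqref{eq:quadrature} with $p=T_k\circ t$ gives $\sum_l|c_l|=1$.

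In the variable $t$, the nodes are the zeros of $(t^2-1)T_k'(t)/k$. This polynomial equals $\sinh\theta\sinh k\theta$ at $t=\cosh\theta$, and its derivative has absolute value $k$ or $2k$ at each node. For $l\ge1$ we get
\[
|c_l|\le\frac{\Delta\sinh\theta\sinh k\theta}{k(\cosh\theta-\cos(l\pi/k))}\le\frac{k\sinh\theta}{2l^2},
\]
using $1-\cos\phi\ge2\phi^2/\pi^2$ on $[0,\pi]$. Summing over $l>h$ finishes the proof.
\end{proof}

\subsection{Harmonic oscillator and leapfrog integrator}

The Hamiltonian is $\cH(y,v)=f(y)+\frac12\|v\|^2$. We fix the step size $\delta=2/\sqrt{\alpha+\beta}$ and write $\sigma=\delta/2$. We use the position form of the leapfrog integrator: $(y',v')=\LF(y,v)$ is defined by
\begin{equation}\label{eq:leapfrog}
x=y+\sigma v,\qquad v'=v-2\sigma\nabla f(x),\qquad y'=x+\sigma v'.
\end{equation}
One step costs one query. We call $x=y+\sigma v$ the \emph{midpoint} of the state $(y,v)$. In an eigenbasis of $B$ the step acts on each coordinate separately, so it suffices to analyze a single oscillator $f(x)=\frac12\lambda x^2$ with $\lambda\in[\alpha,\beta]$. The next lemma is the known reason why BAOAB is unbiased for Gaussians \cite{LM13,GF13}.

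\begin{lemma}\label{lem:invariant}
The leapfrog step preserves the distribution $\cN(0,B^{-1}-\sigma^2I)\otimes\cN(0,I)$ of $(y,v)$. Under this distribution the midpoint has law $\pi_B$.
\end{lemma}
\begin{proof}
For one oscillator we have $\E x^2=1/\lambda$ and $\E xv=\sigma$. Hence $\E v'^2=1-4\sigma^2\lambda+4\sigma^2\lambda=1$ and $\E xv'=-\sigma$. It follows that $\E y'v'=0$ and $\E y'^2=1/\lambda-\sigma^2$.
\end{proof}

\section{Unadjusted HMC}\label{sec:hmc}

We alternate leapfrog steps with partial refreshments of the velocity. Set
\begin{equation}\label{eq:schedule}
w_i=\cosh\big((i+\tfrac12)\theta\big)\quad(i\ge-1),\qquad
\eta_i=\frac{w_{i-1}}{w_{i+1}}\in(0,1)\quad(i\ge0).
\end{equation}
Note that the index in Algorithm~\ref{alg:hmc} counts \emph{down}.

\medskip
\begin{algorithm}[H]
\caption{Leapfrog HMC with partial refreshments}\label{alg:hmc}
\Input{number of queries $n$, bounds $\alpha<\beta$}
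\Output{$x\in\R^d$}
Draw $y\sim\cN(0,(1/\beta-\sigma^2)I)$ and $v\sim\cN(0,I)$ independently\;
\For{$i=n-1,n-2,\dots,0$}{
  $(y,v)\gets\LF(y,v)$\;
  Draw $\xi\sim\cN(0,I)$ and set $v\gets\eta_iv+\sqrt{1-\eta_i^2}\,\xi$\;
}
Return $x=\sqrt{1+\Delta}\,(y+\sigma v)$\;
\end{algorithm}

\subsection{The output distribution}

\begin{proposition}\label{prop:cov}
The output of Algorithm~\ref{alg:hmc} is a centered Gaussian with covariance
\[
B^{-1}\big(I-\Delta\,T_k(t(B))\big).
\]
\end{proposition}
\begin{proof}
The output is linear in the Gaussian variables drawn, and its coordinates in an eigenbasis are independent. So consider one oscillator, and write $t(\lambda)=\cos\phi$.

First set all the variables $\xi$ to zero. When $i$ iterations remain and the state has midpoint $x$ and velocity $v$, write the final midpoint as $R_ix+Q_i\sigma v$. Thus $R_0=1$ and $Q_0=0$. The iteration with index $i$ computes $\sigma v'=\sigma v-2\sigma^2\lambda x$ and ends with midpoint $x+(1+\eta_i)\sigma v'$ and velocity $\eta_iv'$. Therefore
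\[
Q_{i+1}=(1+\eta_i)R_i+\eta_iQ_i,\qquad R_{i+1}=R_i-2\sigma^2\lambda Q_{i+1}.
\]
Put $R_{-1}=1$, so that $2\sigma^2\lambda Q_i=R_{i-1}-R_i$ for all $i\ge0$. Eliminating $Q$ gives
\[
R_{i+1}=(1+\eta_i)(1-2\sigma^2\lambda)R_i-\eta_iR_{i-1}.
\]
Here $1-2\sigma^2\lambda=\cos\phi/\cosh\theta$ and $1+\eta_i=2\cosh(\theta)\,w_i/w_{i+1}$. Hence
\[
w_{i+1}R_{i+1}=2\cos(\phi)\,w_iR_i-w_{i-1}R_{i-1}.
\]
Since $w_{-1}=w_0$, induction gives $\cos(\phi/2)\,w_iR_i=w_0\cos((i+\frac12)\phi)$. We also have
\[
1-\frac\lambda\beta=\frac{1+\cos\phi}{1+\cosh\theta}=\frac{\cos^2(\phi/2)}{w_0^2},
\]
and so
\begin{equation}\label{eq:deficit}
\Big(1-\frac\lambda\beta\Big)R_n^2=\frac{\cos^2(k\phi/2)}{\cosh^2(k\theta/2)}=\frac{1+\cos k\phi}{1+\cosh k\theta}.
\end{equation}

Now restore the noise, and let $X$ be the final midpoint. Suppose that we add an independent $z\sim\cN(0,1/\lambda-1/\beta)$ to the initial $y$. By linearity the final midpoint becomes $X+R_nz$. The modified initial state has the distribution of Lemma~\ref{lem:invariant}, which the refreshments also preserve. Thus $X+R_nz$ has variance $1/\lambda$, and \eqref{eq:deficit} gives
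\[
\lambda\,\E X^2=1-\frac{1+\cos k\phi}{1+\cosh k\theta}=\frac{1-\Delta\cos k\phi}{1+\Delta}.
\]
The last line of the algorithm cancels the denominator.
\end{proof}

\subsection{Total variation error}

\begin{lemma}\label{lem:tv}
Let $0<\Delta<1$ and $r\in[-\Delta,\Delta]^d$, and let $e=\|\cN(0,I+\diag(r))-\cN(0,I)\|_\TV$. If $\Delta\le1/2$, then $e\le\sqrt d\,\Delta/2$. As $d\to\infty$, we have $e\le(1+o(1))\erf(\sqrt d\,\Delta/4)$.
\end{lemma}
\begin{proof}
The relative entropy is $\frac12\sum_i(r_i-\log(1+r_i))$, which is at most $d\Delta^2/2$ when $\Delta\le1/2$. Pinsker's inequality gives the first claim.

For the second, note that the channel $x\mapsto\rho x+\sqrt{1-\rho^2}\,\xi$ fixes $\cN(0,1)$ and sends $\cN(0,1\pm\Delta)$ to $\cN(0,1\pm\rho^2\Delta)$. By data processing we may assume that $|r_i|=\Delta$ for all $i$. Put $m=\Delta\sqrt{d/2}$, so that $\Psi(m)=\erf(\sqrt d\,\Delta/4)$. We may assume $m\to m_\infty\in[0,\infty]$, and the case $m_\infty=\infty$ is trivial. Otherwise $\Delta\to0$, and the log-likelihood ratio at $z\sim\cN(0,I)$ is
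\[
\Lambda=\frac12\sum_i\Big(\frac{r_iz_i^2}{1+r_i}-\log(1+r_i)\Big)=mX-(1+o(1))\frac{m^2}2,
\qquad X=\frac1{2m}\sum_i\frac{r_i(z_i^2-1)}{1+r_i}.
\]
We have $\E X^2\to1$, and $X$ converges in distribution to $\cN(0,1)$ by Lyapunov's central limit theorem. If $m_\infty>0$, then $e=\E(1-\exp\Lambda)_+\to\Psi(m_\infty)$. If $m_\infty=0$, then
\[
e\le\E(-\Lambda)_+\le m\,\E(-X)_++O(m^2)=(1+o(1))\,m/\sqrt{2\pi}.\qedhere
\]
\end{proof}

\begin{theorem}[Unadjusted HMC]\label{thm:upper}
Let $0<\eps\le1/4$. Algorithm~\ref{alg:hmc} makes $n$ queries, and its error is at most $\eps$ whenever
\[
(2n+1)\theta\ge\log(\sqrt d/\eps).
\]
In particular, $n=\lceil\frac14\sqrt\kappa\log(\sqrt d/\eps)\rceil$ suffices. For arbitrary $n$ and $\kappa$, its error is at most $(1+o(1))\erf(\sqrt d\,\Delta/4)$ as $d\to\infty$.
\end{theorem}
\begin{proof}
Multiply the output by $B^{1/2}$ and pass to an eigenbasis. By Proposition~\ref{prop:cov} we are in the setting of Lemma~\ref{lem:tv}, since $|T_k|\le1$ on $[-1,1]$. The condition on $n$ gives $\Delta\le2\eps/\sqrt d\le1/2$. The stated value of $n$ satisfies this condition because $\theta\ge2/\sqrt\kappa$.
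\end{proof}

\section{Optimality among all algorithms}\label{sec:lower}

Fix an $n$-query algorithm with error $\eps$. We run it on random matrices whose eigenvalues are the nodes $\lambda_0,\dots,\lambda_k$.

Call a vector $N=(N_0,\dots,N_k)$ of positive integers \emph{admissible} if $2\sum_lN_l\le d$. Given such an $N$, draw a Haar-distributed orthogonal $d\times d$ matrix. Split its columns into groups of sizes $2N_0,\dots,2N_k$ and a remainder, and let $P_0,\dots,P_k,P_*$ be the projections onto their spans. Define
\[
B=\sum_l\lambda_lP_l+\beta P_*,\qquad a_l(x)=\tfrac12\lambda_l\|P_lx\|^2.
\]
Thus $a(x)=(a_0(x),\dots,a_k(x))$ lists the potential energy of $x$ in each group. We write $\E_N$ for the expectation over this construction.

If $x\sim\pi_B$, then $a(x)$ has the law $\gamma_N$ with density $\prod_la_l^{N_l-1}e^{-a_l}/(N_l-1)!$ on $(0,\infty)^{k+1}$. Let $\nu_N$ be the law of $a(x)$ when $x$ is instead the output of the algorithm on the random input $B$. Conditioning on the orthogonal matrix shows that
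\begin{equation}\label{eq:close}
\|\nu_N-\gamma_N\|_\TV\le\eps.
\end{equation}
Write $e_l$ for the $l$th unit vector, and $N\ge2$ if all entries of $N$ are at least $2$. For such $N$ the formula for the density gives
\begin{equation}\label{eq:gamma}
\frac{a_l}{N_l-1}\,\gamma_{N-e_l}(\mathrm{d}a)=\gamma_N(\mathrm{d}a).
\end{equation}
Multiplying \eqref{eq:gamma} by $c_l$ and summing gives $\Delta\gamma_N$. We now show that the same combination of the laws $\nu_{N-e_l}$ is zero.

\subsection{An identity satisfied by every algorithm}

We begin with queries and an output that are fixed in advance.

\begin{lemma}\label{lem:fixed}
Let $N\ge2$ be admissible. For all $V\in\R^{d\times n}$, $x\in\R^d$ and bounded Borel functions $K$,
\[
\sum_l\frac{c_l}{N_l-1}\,\E_{N-e_l}\big[a_l(x)\,K(BV,a(x))\big]=0.
\]
\end{lemma}
\begin{proof}
Fix $s\in\R^{k+1}$. For $U\in\R^{d\times n}$ put $W=[V,U,x]\in\R^{d\times k}$, and define
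\[
F(W)=\sum_l\frac{c_l}{N_l-1}\,\E_{N-e_l}\big[a_l(x)\,e^{\im\Theta}\big],
\qquad\Theta=\tr(U^\top BV)+\langle s,a(x)\rangle.
\]
By uniqueness of Fourier transforms, it suffices to show that $F=0$ for every $s$. We first prove that all Gaussian averages of $F$ vanish.

Let $J$ be the symmetric $k\times k$ matrix of the quadratic form $\sum_{j=1}^nz_jz_{n+j}$, and let $E$ be the projection onto the last coordinate of $\R^k$. Then
\[
\Theta=\sum_j\tr\big(\lambda_j(J+\tfrac12s_jE)\,W^\top P_jW\big)+\beta\tr(JW^\top P_*W).
\]
Let $W$ have independent $\cN(0,C)$ rows, where $C$ is any positive definite matrix. This law is invariant under left multiplication by orthogonal matrices, so we may take the $P_j$ to be coordinate projections. For a real symmetric $A$ and two independent rows $z,z'$, we have
\[
\E\exp\big(\im z^\top Az+\im z'^\top Az'\big)=\det(I-2\im CA)^{-1}.
\]
The determinant $\det(I-2\im C(\lambda J+uE))$ has total degree at most $k$ in $(\lambda,u)$. It is affine in $u$, because $E$ has rank one. Hence it equals $p(\lambda)-2\im u\,q(\lambda)$ for polynomials $p,q$ with $\deg q\le k-1$. For every admissible $N'$, independence of the rows now gives
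\[
\E_W\E_{N'}\,e^{\im\Theta}=Z\prod_j\big(p(\lambda_j)-\im s_j\lambda_jq(\lambda_j)\big)^{-N'_j}.
\]
The factor $Z$ comes from $P_*$. It does not depend on $s$, and it is the same for all $N'=N-e_l$. Applying $-\im\,\partial/\partial s_l$ inserts the factor $a_l(x)$ on the left. Therefore
\[
\E_WF(W)=Z\prod_j\big(p(\lambda_j)-\im s_j\lambda_jq(\lambda_j)\big)^{-N_j}\cdot\sum_lc_l\lambda_lq(\lambda_l)=0,
\]
where the last step is \eqref{eq:quadrature} for the polynomial $\lambda q(\lambda)$.

It remains to remove the average. The function $F$ is continuous and grows at most quadratically. It is invariant under left multiplication of $W$ by orthogonal matrices, so it is a continuous function of $W^\top W$. Taking $C^{-1}=I-2A$ above, we find that
\[
\int F(W)\,e^{\tr(AW^\top W)}\,e^{-\|W\|_F^2/2}\dif W=0
\]
for all symmetric $A$ near zero. By uniqueness of Laplace transforms, the image of the complex measure $F(W)e^{-\|W\|_F^2/2}\dif W$ under $W\mapsto W^\top W$ is zero. Integrating $\overline F/(1+|F|)$ against it shows that $F=0$.
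\end{proof}

\begin{lemma}\label{lem:identity}
Let $N\ge2$ be admissible. For every bounded Borel function $g$ with bounded support,
\begin{equation}\label{eq:identity}
\sum_l\frac{c_l}{N_l-1}\int a_l\,g(a)\,\nu_{N-e_l}(\mathrm{d}a)=0.
\end{equation}
\end{lemma}
\begin{proof}
The measures involved are finite on compact sets, so we may assume that $g$ is continuous with compact support. Then $a_l(x)g(a(x))$ is bounded and continuous in $x$. Since \eqref{eq:identity} is linear in the output law, we may also fix the seed. The algorithm is then given by Borel maps
\[
z_j=\psi_j(Bz_1,\dots,Bz_{j-1}),\qquad j=1,\dots,n+1,
\]
where $z_1,\dots,z_n$ are the queries and $z_{n+1}$ is the output.

Suppose first that the $\psi_j$ are continuous. Modify the algorithm by adding independent $\cN(0,\rho^2I)$ noise, with density $\varphi_\rho$, to each $z_j$ when it is chosen. Given $B$, the vectors $z_1,\dots,z_{n+1}$ then have joint density
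\[
\prod_{j=1}^{n+1}\varphi_\rho\big(z_j-\psi_j(Bz_1,\dots,Bz_{j-1})\big).
\]
For fixed $V=[z_1,\dots,z_n]$ and $x=z_{n+1}$, this is a bounded function of $BV$. Lemma~\ref{lem:fixed} and Fubini's theorem give \eqref{eq:identity} for the modified algorithm. Realize the noise as $\rho$ times fixed standard Gaussian vectors. As $\rho\to0$, the output converges almost surely to the original output, and \eqref{eq:identity} follows by dominated convergence.

For general $\psi_j$, consider the law of $(Bz_1,\dots,Bz_{j-1})$, summed over the $k+1$ input distributions in \eqref{eq:identity}. By the theorems of Lusin and Tietze, $\psi_j$ agrees with a continuous map outside a set of measure at most $\rho$. Replace each $\psi_j$ by such a map. Under each input distribution, the old and new runs coincide except with probability $(n+1)\rho$. Letting $\rho\to0$ completes the proof.
\end{proof}

The identity turns any test function into a lower bound on $\eps$. Write $\osc$ for the supremum of a function minus its infimum.

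\begin{lemma}\label{lem:dual}
Let $g(N,a)$ be a bounded Borel function with bounded support that vanishes unless $N\ge2$ is admissible. For admissible $N$ define
\[
\cL g(N,a)=\sum_lc_l\,\frac{a_l}{N_l}\,g(N+e_l,a).
\]
Then
\begin{equation}\label{eq:dual}
\Delta\sum_N\int g(N,a)\,\gamma_N(\mathrm{d}a)\le\eps\sum_N\osc\cL g(N,\cdot).
\end{equation}
In particular, $\cE(n,d,\kappa)\ge\Delta/(2d)$ whenever $d\ge8n+8$.
\end{lemma}
\begin{proof}
In the $l$th term of $\cL g$, change the summation variable from $N$ to $N+e_l$. By Lemma~\ref{lem:identity} we get $\sum_N\int\cL g\dif\nu_N=0$. By \eqref{eq:gamma} we get $\sum_N\int\cL g\dif\gamma_N=\Delta\sum_N\int g\dif\gamma_N$. Subtracting and using \eqref{eq:close} proves \eqref{eq:dual}.

For the last claim, let $g$ be the indicator of $N=(2,\dots,2)$ and $\sum_la_l\le4(k+1)$. The left side of \eqref{eq:dual} is at least $\Delta/2$ by Markov's inequality. The right side is at most $4(k+1)\eps\sum_l|c_l|\le d\eps$.
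\end{proof}

\subsection{From the identity to Stein's equation}

To get the sharp bound, we give the $l$th node a multiplicity roughly proportional to $|c_l|$. We then choose $g$ so that the difference operator $\cL$ acts like the Stein operator $G\mapsto sG-G'$.

\begin{proposition}\label{prop:lower}
Let $d\to\infty$ with $n\le d/10$. Suppose that $n\le d/\log^2d$ or $k\theta\le d^{1/3}$. Then
\[
\cE(n,d,\kappa)\ge(1-o(1))\,\erf\big(\sqrt{d-8n}\;\Delta/4\big).
\]
\end{proposition}
\begin{proof}
Put
\[
\zeta=(\log d)^{-1/8},\qquad D=\frac d2-4n-\zeta d,\qquad m=\Delta\sqrt D.
\]
Since $\Psi$ is concave and $2D\sim d-8n$, it suffices to prove $\eps\ge(1-o(1))\Psi(m)$. We may assume that $m\to m_\infty\in[0,\infty]$.

The case $m_\infty=\infty$ reduces to the others. Fix $M>0$ and decrease $\kappa$ until $m=M$. This does not increase $\cE$, and afterwards $k\theta\le\log(2\sqrt D/M)\le d^{1/3}$. The finite case gives $\cE\ge\Psi(M)-o(1)$, and $M$ is arbitrary. So let $m_\infty<\infty$. In this proof, implied constants may depend on $m_\infty$.

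\medskip\noindent\emph{Step 1: the multiplicities.}
Call $l$ \emph{heavy} if $l\le h=\lceil3d/\log^2d\rceil$, and \emph{light} otherwise. Let $H$ be the set of heavy indices. If there is a light index, then $n>d/\log^2d$, so $k\theta\le d^{1/3}$ and $\theta\le1$. In all cases Lemma~\ref{lem:weights} therefore gives
\begin{equation}\label{eq:light}
\sum_{l\notin H}|c_l|=O(d^{-2/3}\log^2d).
\end{equation}
For $l\in H$ let $b_l=\lceil D|c_l|+\log^{3/2}d\rceil$. Then $\sum_Hb_l\le D+O(\zeta^4d)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:variance}
1\ge D\sum_{l\in H}\frac{c_l^2}{b_l}\ge\frac{D\,(\sum_H|c_l|)^2}{\sum_Hb_l}=1-o(1).
\end{equation}
For $l\in H$ define
\[
I_l=\{j\in\Z:|j-b_l|\le\zeta b_l\},\qquad
\tau_l(j)=\frac1{Z_l}\exp\Big(-\frac{\zeta(j-b_l)^2}{2b_l}\Big)\quad(j\in\Z),
\]
where $Z_l\ge1$ is chosen so that $\sum_{j\in I_l}\tau_l(j)=1$. For light $l$ put $I_l=\{2\}$ and $\tau_l(2)=1$. Then $\tau(N)=\prod_l\tau_l(N_l)$ is a probability distribution on the box $I=\prod_lI_l$. For large $d$, every $N\in I$ satisfies $N\ge2$ and is admissible, because
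\[
\sum_lN_l\le(1+\zeta)\big(D+O(\zeta^4d)\big)+4n+4\le d/2.
\]
The mass near the boundary of the box is negligible. Since $\zeta^3b_l\ge\log^{9/8}d$, for $l\in H$ we have
\begin{equation}\label{eq:boundary}
\tau_l(j)\le e^{-\zeta^3b_l/4}=d^{-\omega(1)}\qquad\text{if $j$ is within distance $2$ of an endpoint of $I_l$.}
\end{equation}

\medskip\noindent\emph{Step 2: the test function.}
For $l\in H$ let $r_l(j)=\tau_l(j+1)/\tau_l(j)=\exp(-\zeta(j-b_l+\frac12)/b_l)$. Define
\[
u_l=\frac{a_l}{N_l}\,r_l(N_l),\qquad S=S(N,a)=\sqrt D\sum_{l\in H}c_lu_l.
\]
Let $A$ be the set of $a\ge0$ with $|a_l-b_l|\le2\zeta b_l$ for heavy $l$ and $a_l\le\log^2d$ for light $l$. Under $\gamma_N$ with $N\in I$, a heavy constraint fails with probability $e^{-\Omega(\zeta^2b_l)}$ by the Chernoff bound. A light one fails with probability $(1+\log^2d)e^{-\log^2d}$. Hence $\gamma_N(A)=1-o(1)$ uniformly in $N\in I$.

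Put $z=m_\infty/2$ and
\[
G(s)=\sqrt{2\pi}\,e^{s^2/2}\,\Phi(\min\{s,z\})\,\big(1-\Phi(\max\{s,z\})\big).
\]
This function is positive and continuous, and for $s\ne z$ it solves Stein's equation
\begin{equation}\label{eq:stein}
G'(s)=sG(s)+\one\{s\le z\}-\Phi(z).
\end{equation}
By the Mills ratio asymptotics, $sG(s)$ has finite limits at $\pm\infty$. So $G$ is bounded, and $sG(s)$ is bounded and uniformly continuous. We will apply Lemma~\ref{lem:dual} to
\[
g(N,a)=\one_I(N)\,\tau(N)\,\one_A(a)\,G(S(N,a)).
\]

\medskip\noindent\emph{Step 3: the right side of \eqref{eq:dual}.}
We compare $\cL g$ with
\[
Y(N,a)=\one_I(N)\,\tau(N)\,\one_A(a)\sum_{l\in H}c_lu_l\,G(S(N+e_l,a)).
\]
For heavy $l$, the $l$th terms of $\cL g$ and $Y$ agree unless exactly one of $N$ and $N+e_l$ lies in $I$. By \eqref{eq:boundary}, the suprema over $a$ of these discrepancies sum over $N$ to $|c_l|d^{-\omega(1)}$. For light $l$, the $l$th term of $\cL g$ contributes $O(|c_l|\log^2d)$ to the same sum. With \eqref{eq:light} we get
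\begin{equation}\label{eq:remainder}
\sum_N\sup_a|\cL g(N,a)-Y(N,a)|=o(D^{-1/2}).
\end{equation}

The following estimates are uniform in $N\in I$, $a\in A$ and $l\in H$. We have $u_l=1+O(\zeta)$. Increasing $N_l$ by one multiplies $u_l$ by
\[
\frac{N_l}{N_l+1}\,e^{-\zeta/b_l}=1-\frac{1+O(\zeta)}{b_l}.
\]
So $S(N+e_l,a)=S-s_l$, where $s_l=(1+O(\zeta))\sqrt D\,c_l/b_l=O(D^{-1/2})$. The numbers
\[
p_l=\sqrt D\,c_lu_ls_l=(1+O(\zeta))\,Dc_l^2/b_l
\]
are nonnegative, and they sum to $1+o(1)$ by \eqref{eq:variance}. Using \eqref{eq:stein} and the properties of $sG(s)$, we find
\begin{align*}
\sqrt D\sum_{l\in H}c_lu_l\,G(S-s_l)
&=SG(S)-\sum_{l\in H}p_l\int_0^1G'(S-\rho s_l)\dif\rho\\
&=\Phi(z)-\sum_{l\in H}p_l\int_0^1\one\{S-\rho s_l\le z\}\dif\rho+o(1).
\end{align*}
This lies within $o(1)$ of the interval $[\Phi(z)-1,\Phi(z)]$. That interval has length one and contains $0$, the value of $Y$ outside $A$. Hence $\osc Y(N,\cdot)\le(1+o(1))\tau(N)/\sqrt D$ for $N\in I$. Together with \eqref{eq:remainder}, this gives
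\begin{equation}\label{eq:right}
\sum_N\osc\cL g(N,\cdot)\le(1+o(1))\,D^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: the left side of \eqref{eq:dual}.}
It equals $\Delta\,\E[\one_A(a)G(S)]$, where $N\sim\tau$ on $I$ and $a\sim\gamma_N$. Write
\[
S=\sum_{l\in H}\frac{\sqrt D\,c_lr_l(N_l)}{N_l}\,(a_l-N_l)+\sqrt D\sum_{l\in H}c_lr_l(N_l).
\]
Given $N$, each $a_l-N_l$ is a sum of $N_l$ independent centered exponential variables. In the first sum their coefficients are $O(D^{-1/2})$, and the total variance is $1+o(1)$ by \eqref{eq:variance}. By the Berry--Esseen theorem, the first sum converges in distribution to $\cN(0,1)$, uniformly in $N\in I$.

The terms of the second sum are independent. By \eqref{eq:boundary},
\[
\E\,r_l(N_l)=\sum_{j\in I_l}\tau_l(j+1)=1\pm d^{-\omega(1)},\qquad
\E\,r_l(N_l)^2=e^{\zeta/b_l}\sum_{j\in I_l}\tau_l(j+2)=e^{\zeta/b_l}\pm d^{-\omega(1)}.
\]
So $r_l(N_l)$ has variance $O(\zeta/b_l)$, and the second sum has variance $O(\zeta)$ by \eqref{eq:variance}. Its mean is $m+o(1)$, by \eqref{eq:light} and $\sum_lc_l=\Delta$. Thus $S$ converges in distribution to $X+m_\infty$ with $X\sim\cN(0,1)$, and
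\begin{equation}\label{eq:left}
\E[\one_A(a)G(S)]\to\E\,G(X+m_\infty)>0.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Inserting \eqref{eq:right} and \eqref{eq:left} into \eqref{eq:dual} gives $\eps\ge(1-o(1))\,m\,\E\,G(X+m_\infty)$. Gaussian integration by parts and \eqref{eq:stein} show that, for every real $\mu$,
\[
\mu\,\E\,G(X+\mu)=\E\big[(X+\mu)G(X+\mu)-G'(X+\mu)\big]=\Phi(z)-\Phi(z-\mu).
\]
If $m_\infty>0$, take $\mu=m_\infty=2z$ to get $m_\infty\E\,G(X+m_\infty)=\Psi(m_\infty)$. If $m_\infty=0$, divide by $\mu$ and let $\mu\to0$ to get $\E\,G(X)=1/\sqrt{2\pi}$. In both cases $\eps\ge(1-o(1))\Psi(m)$.
\end{proof}

\subsection{The minimax error}

The upper and lower bounds now combine into our main theorem.

\begin{theorem}[Optimality of HMC]\label{thm:main}
Let $d\to\infty$, and let $n\ge0$ and $\kappa>1$ vary arbitrarily subject to one of the following conditions:
\begin{enumerate}
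\item $n\le d/\log^2d$;
\item $n=o(d)$ and $(2n+1)\theta\le d^{1/3}$.
\end{enumerate}
Then both the minimax error $\cE(n,d,\kappa)$ and the error of Algorithm~\ref{alg:hmc} are
\[
(1+o(1))\,\erf\left(\frac{\sqrt d}{4\,T_{2n+1}\big(\frac{\kappa+1}{\kappa-1}\big)}\right).
\]
\end{theorem}
\begin{proof}
The argument of the error function is $\sqrt d\,\Delta/4$. Theorem~\ref{thm:upper} bounds the error of Algorithm~\ref{alg:hmc}, and hence $\cE$, from above. Proposition~\ref{prop:lower} bounds $\cE$ from below. The two bounds agree because $n=o(d)$ and $\erf$ is concave on $[0,\infty)$.
\end{proof}

In terms of the number of queries, we obtain the following.

\begin{corollary}\label{cor:queries}
Let $0<\eps\le1/4$, which may depend on $d$, and let $\nopt$ be the least $n$ for which some $n$-query algorithm has error at most $\eps$. Let $d\to\infty$.
\begin{enumerate}
\item If $\kappa\ge2$ and $\lceil\log(\sqrt d/\eps)/(2\theta)\rceil\le d/10$, then
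\[
\nopt=(1+o(1))\,\frac{\log(\sqrt d/\eps)}{2\theta}.
\]
\item If $\kappa>1$ is fixed and $\nopt\le d/\log^2d$, then for large $d$ Algorithm~\ref{alg:hmc} has error at most $\eps$ with $\nopt+1$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $n=\nopt$ in \eqref{eq:notation}.

For the first part, Theorem~\ref{thm:upper} gives the upper bound and shows that $n\le d/10$. If $k\theta\le d^{1/3}$, then Proposition~\ref{prop:lower} and $\eps\le1/4$ give $\sqrt d\,\Delta=O(\eps)$. Hence $k\theta\ge\log(\sqrt d/\eps)-O(1)$. If $k\theta>d^{1/3}$, then Lemma~\ref{lem:dual} gives $k\theta\ge\log(\sqrt d/\eps)-O(\log d)$, and here $\log d=o(k\theta)$. In both cases $k\theta\ge(1-o(1))\log(\sqrt d/\eps)$. As $\theta=O(1)$, the claim follows.

For the second part, put $x=\sqrt d\,\Delta/4$. Theorem~\ref{thm:main} gives $\erf(x)\le(1+o(1))\eps$, so $x\le1$ for large $d$. One more query divides $\Delta$ by at least $\cosh2\theta$. The supremum of $\erf(x/\cosh2\theta)/\erf(x)$ over $0<x\le1$ is less than one, so Theorem~\ref{thm:upper} gives error at most $\eps$ for large $d$.
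\end{proof}

\section{Adjusted HMC and exact sampling}\label{sec:exact}

By Lemma~\ref{lem:dual}, a fixed budget of at most $d/8-1$ queries never gives exact samples. With an accept--reject step, a small \emph{expected} number of queries does.

Start the leapfrog integrator at $(y_0,v_0)=(\sigma v,v)$, which is the image under \eqref{eq:leapfrog} of the state $(-\sigma v,v)$ with midpoint zero. On an oscillator, the step has determinant one and trace $2-\delta^2\lambda$. So the positions satisfy $y_{j+1}=(2I-\delta^2B)y_j-y_{j-1}$ with $y_{-1}=-\sigma v$. Thus $y_j=q_j(B)v$ for a known polynomial $q_j$ of degree exactly $j$. Any polynomial in $B$ of degree below $n$, applied to $v$, is therefore a weighted sum of $y_0,\dots,y_{n-1}$. We use a standard approximation of the inverse square root.

\begin{lemma}\label{lem:sqrt}
Let $n\ge1$ and $\Gamma=1/\cosh n\theta$. There is a polynomial $p$ of degree at most $n-1$ with
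\[
1\le\sqrt\lambda\,p(\lambda)\le\frac{1+\Gamma}{1-\Gamma}\qquad\text{for all }\lambda\in[\alpha,\beta].
\]
\end{lemma}
\begin{proof}
Define
\[
(1-\Gamma)\,p(\lambda)=\frac2\pi\int_0^\infty\Big(1-\frac{T_n(t(\lambda))}{T_n(t(-s^2))}\Big)\frac{\mathrm{d}s}{\lambda+s^2}.
\]
The bracket vanishes at $\lambda=-s^2$, so the integrand is a polynomial in $\lambda$ of degree $n-1$. Since $t(-s^2)\ge\cosh\theta$, the bracket lies in $[1-\Gamma,1+\Gamma]$ for $\lambda\in[\alpha,\beta]$. Finally, $\frac2\pi\int_0^\infty(\lambda+s^2)^{-1}\dif s=\lambda^{-1/2}$.
\end{proof}

Write $p=\sum_{j<n}\omega_jq_j$. The weights $\omega_j$ depend only on $n$, $\alpha$ and $\beta$.

\medskip
\begin{algorithm}[H]
\caption{Averaged leapfrog trajectory with an energy test}\label{alg:exact}
\Input{$n\ge1$, weights $\omega_0,\dots,\omega_{n-1}$}
\Output{$x\in\R^d$}
Draw $v\sim\cN(0,I)$\;
Take $n-1$ leapfrog steps from $(\sigma v,v)$, with positions $y_0,\dots,y_{n-1}$, and set $x=\sum_j\omega_jy_j$\;
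With probability $\exp(\cH(0,v)-\cH(x,0))$ return $x$. Otherwise start again\;
\end{algorithm}

\begin{theorem}[Adjusted HMC]\label{thm:exact}
The output of Algorithm~\ref{alg:exact} has law exactly $\pi_B$. With $n=\lceil\log(8d)/\theta\rceil$, the expected number of queries is at most $\sqrt\kappa\log(8d)+2$. If $\kappa\ge2$, $d\to\infty$ and $n=\lceil\log(d\log d)/\theta\rceil$, it is $(1+o(1))\log(d)/\theta$.
\end{theorem}
\begin{proof}
We have $x=p(B)v$ and $Bp(B)^2\succeq I$. So $f(x)\ge\frac12\|v\|^2$, and the acceptance probability is at most one. Multiplying it by the density of $v$ gives $(2\pi)^{-d/2}e^{-f(p(B)v)}$. Since $p(B)$ is invertible, an accepted $x$ has density proportional to $e^{-f}$. By the same formula, a trial is accepted with probability
\[
\det\big(Bp(B)^2\big)^{-1/2}\ge\Big(\frac{1-\Gamma}{1+\Gamma}\Big)^d\ge1-2d\Gamma\ge1-4de^{-n\theta}.
\]
This is at least $1/2$ for the first choice of $n$, and $1-o(1)$ for the second. A trial costs $n$ queries, including the evaluation of $f(x)$. Finally, $2/\theta\le\sqrt\kappa$.
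\end{proof}

Constant accuracy costs $(1+o(1))\log(d)/(4\theta)$ queries by Corollary~\ref{cor:queries}. We finish by showing that exactness costs at least twice as much, so that Algorithm~\ref{alg:exact} is within a factor $2+o(1)$ of optimal.

\begin{proposition}\label{prop:exactlower}
Let $d\to\infty$ with $2\le\kappa\le d^{o(1)}$. If an algorithm has output law $\pi_B$ for every $B$, then for some $B$ its expected number of queries is at least $(1-o(1))\log(d)/(2\theta)$.
\end{proposition}
\begin{proof}
Fix $0<\chi<1$ and let $n=\lfloor(1-\chi)\log(d)/(2\theta)\rfloor$. Then $k=d^{o(1)}$ and $\Delta=\Omega(d^{\chi-1})$. Modify the algorithm so that it outputs $0$ instead of making query $n+1$, and define $\nu_N$ for this $n$-query algorithm as in Section~\ref{sec:lower}.

Exactness gives $\nu_N\le\gamma_N$ on the open orthant. Let $\varrho_N\in[0,1]$ be the density of $\nu_N$ with respect to $\gamma_N$ there. Then $\int\varrho_N\dif\gamma_N$ is the probability that the original algorithm stops within $n$ queries on the random input. Lemma~\ref{lem:identity} and \eqref{eq:gamma} give $\sum_lc_l\varrho_{N-e_l}=0$ almost everywhere, for every admissible $N\ge2$. The positive and negative parts of $c$ have masses $(1\pm\Delta)/2$. Normalize them to probability distributions $c^+$ and $c^-$. The relation then reads
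\begin{equation}\label{eq:contract}
\E_{l\sim c^+}\,\varrho_{N-e_l}=\frac{1-\Delta}{1+\Delta}\,\E_{l\sim c^-}\,\varrho_{N-e_l}.
\end{equation}

Let $b=\lfloor d/(2k+2)\rfloor$ and $M=\lfloor b/\log d\rfloor$. Put $N=(b,\dots,b)-\sum_{j=1}^Me_{l_j}$, where the $l_j\sim c^+$ are independent. Applying \eqref{eq:contract} to one index at a time and using $\varrho\le1$, we get
\[
\E\,\varrho_N\le e^{-2M\Delta}=o(1)\qquad\text{almost everywhere,}
\]
because $M=d^{1-o(1)}$.

Let $N'$ be an independent copy of $N$. The relative entropy between two Gamma laws of unit scale is the Bregman divergence of the log-gamma function at their shapes. The second derivative of this function is $O(1/b)$ on $[b/2,b]$, and $\E\|N-N'\|^2\le2M$. Pinsker's inequality therefore gives $\E\|\gamma_N-\gamma_{N'}\|_\TV=O(\sqrt{M/b})=o(1)$. Hence
\[
\E\int\varrho_N\dif\gamma_N\le\E\int\varrho_N\dif\gamma_{N'}+o(1)=o(1).
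\]
So for some $B$ the algorithm makes more than $n$ queries with probability $1-o(1)$. Since $\chi$ was arbitrary, the claim follows.
\end{proof}

\section{Conclusions and open questions}

We showed that leapfrog HMC with a dimension-independent step size samples Gaussians with $\lceil\frac14\sqrt\kappa\log(\sqrt d/\eps)\rceil$ gradient queries, compared with $\tO(\sqrt\kappa d^{1/4}\log(1/\eps))$ in \cite{AGS24}. For budgets up to $d/\log^2d$, its error is asymptotically the smallest that any gradient algorithm can achieve. Adaptivity and nonlinear processing thus bring no first-order gain over a linear chain that stores one position and one velocity.

Two questions about Gaussians remain. Our bounds do not give the leading constant when the number of queries lies between $d/10$ and $d$, where learning $B$ becomes competitive. For exact sampling, a factor two separates Theorem~\ref{thm:exact} from Proposition~\ref{prop:exactlower}. Beyond Gaussians, the midpoint is no longer unbiased. It would be useful to know how far the Hessian may vary before the step size has to shrink with the dimension.

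\end{document}
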